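\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem 1 (informal)}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assone}{Assumption 1 (Realizability)}
\newtheorem*{asstwoa}{Assumption 2a}
\newtheorem*{asstwob}{Assumption 2b}

\newcommand{\E}{\mathbb{E}}
\newcommand{\yh}{\widehat{y}}
\newcommand{\fstar}{f^{\star}}
\newcommand{\astar}{a^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}_{\mathsf{CB}}(T)}
\newcommand{\RegSq}{\mathrm{Reg}_{\mathsf{Sq}}(T)}
\newcommand{\SCB}{\textup{\textsf{SquareCB}}}

\title{One Exponential Moment:\\ A Short Proof of the SquareCB Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic result on contextual bandits is the theorem of Foster and Rakhlin that their algorithm, \SCB{}, converts a regret bound for online regression into a high-probability bound on bandit regret. Existing proofs combine a per-round inequality with two martingale tail bounds, one for the regret and one for the oracle's estimation error. We show that neither tail bound is needed. In a suitable difference of the bandit regret and the regression regret, the estimation error lowers the mean by enough to pay for its contribution to the second moment. It therefore cancels within each round, and the theorem follows from one application of Markov's inequality. The proof takes about a page and uses no outside results. It covers the original algorithm and tuning, treats both of the original oracle assumptions at once, and gives slightly smaller constants.
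\end{abstract}

\section{Introduction}

We revisit the reduction from contextual bandits to online regression due to \citet{FR20}. Their algorithm, \SCB{}, asks a regression oracle to predict the loss of every action, then plays each action with probability inversely related to its predicted gap. Their main theorem bounds the realized regret with high probability, for any realizable function class and adaptively chosen contexts.

The proofs of this theorem that we know have three parts:
\begin{enumerate}
\item A per-round inequality bounds the conditional expected regret by the oracle's conditional mean squared error.
\item The Azuma--Hoeffding inequality compares the realized regret with the sum of its conditional expectations.
\item Freedman's inequality and a self-bounding argument compare the sum of the conditional mean squared errors with the oracle's guarantee.
\end{enumerate}
A union bound joins the last two parts. Later work has shortened part (1), but either keeps parts (2) and (3) or avoids them by changing the statement. In this paper we prove the full statement without parts (2) and (3).

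\subsection{Setup}

There are $T$ rounds and $K$ actions. In round $t$, an adversary, who may react to the past, reveals a context $x_t\in\mathcal{X}$. A loss vector $\ell_t\in[0,1]^K$ is drawn from a law $\mathbb{P}_t(\cdot\mid x_t)$, where the kernels $\mathbb{P}_t$ are fixed in advance. Given $x_t$, this draw is independent of the past and of the learner's randomization. The learner plays $a_t\in[K]$ and sees only $\ell_t(a_t)$. It knows a class $\mathcal{F}$ of functions $\mathcal{X}\times[K]\to[0,1]$ containing the mean loss.

\begin{assone}
Some $\fstar\in\mathcal{F}$ satisfies $\E[\ell_t(i)\mid x_t=x]=\fstar(x,i)$ for every round $t$, context $x$ and action $i$.
\end{assone}

With $\pi^\star(x)\in\arg\min_i\fstar(x,i)$, the regret is
\[
\Reg=\sum_{t=1}^T r_t,\qquad r_t:=\ell_t(a_t)-\ell_t(\pi^\star(x_t)).
\]

\subsection{Contributions}

We give a simpler proof of the following result, which is Theorem 1 of \citet{FR20}.

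\begin{informal}
Under realizability, if the oracle has square loss regret $\RegSq$, then \SCB{} has regret $O\big(\sqrt{KT(\RegSq+\log(2/\delta))}\big)$ with probability at least $1-\delta$.
\end{informal}

Earlier proofs first establish that the oracle's predictions are accurate on average under the learner's action distributions, and then deduce that the regret is small. Ours never bounds this cumulative error. It compares the two realized regrets directly, through a single random variable per round. Table~\ref{tab:compare} records what this removes. The middle column is the shortest complete proof we can assemble from the literature, namely the original one with its per-round step replaced by the later calculation described below.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
& Original & With later part (1) & This paper\\
\midrule
Uses of Azuma--Hoeffding & 1 & 1 & 0\\
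Uses of Freedman's inequality & 1 per oracle type & 1 per oracle type & 0\\
Bound on cumulative conditional error & yes & yes & no\\
Union bound & yes & yes & no\\
Squares completed in part (1) & 2 & 1 & 1\\
Exponential moment arguments in all & 3 & 3 & 1\\
\bottomrule
\end{tabular}
\caption{Proofs of Theorem~\ref{thm:main}. The last row includes the arguments inside cited inequalities.}
\label{tab:compare}
\end{table}

\subsection{Related work}

The sampling rule is due to \citet{AL99}, and the reduction and theorem to \citet{FR20}. The elementary estimates we use all have precedents, which we list here. What is new, to our knowledge, is the one-round cancellation in Lemma~\ref{lem:moment} and the resulting proof.

\paragraph{The per-round inequality.}
Short proofs for an implicitly normalized variant of the sampling rule appear in \citet[Proposition 5.2]{FKQR21} and in the lecture notes of \citet{FR23}. The notes remain the reference for this step in recent work such as \citet{SS26}. \citet[Lemma 1]{FGMZ20} solve the per-round minimax problem exactly by maximizing a quadratic in the unknown means. Our bound on the mean regret is that completion of the square, written with an importance weight and applied to the original rule. It uses the two properties of the rule isolated by \citet{SX20}. We claim no novelty for this step.

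\paragraph{High-probability bounds.}
The \SCB{} analysis in \citet{FR23} bounds a sum of conditional expected regrets, and takes a bound on the conditional mean squared errors as its oracle hypothesis. Recovering Theorem~\ref{thm:main} from it requires parts (2) and (3). The bounds of \citet{FGMZ20} and \citet{ZM22} hold in expectation. Later high-probability analyses, including \citet{Do22} and \citet{PGG26}, retain all three parts.

\paragraph{Exponential moments.}
A quadratic bound on $e^x$ followed by Markov's inequality is the classical route to Bernstein-type inequalities, including Freedman's \citep{Fre75,BLLRS11}. We use this device once, on an uncentered variable, with no variance process to control afterwards. That the excess square loss has second moment bounded by a multiple of its mean is also classical \citep{LBW98}, and is used in the original proof. Negative quadratic terms absorb variance in, for example, \citet{HZC22}. \citet{Zha21} puts an excess square loss and a linear reward term in one exponent to bound the expected regret of a posterior sampling method. \citet{FRSS22} obtain high-probability bounds by building an exponential moment into the objective of a different algorithm.

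\subsection{Additional notation}

We write $[K]=\{1,\dots,K\}$, and $\log$ is the natural logarithm. Ties are broken by a fixed rule. The symbol $\E_t$ denotes expectation given $x_t$, the oracle's predictions for round $t$, and everything from earlier rounds, including the entire vectors $\ell_1,\dots,\ell_{t-1}$. Under this conditioning, $a_t$ and $\ell_t$ are independent, and $\E_t[\ell_t(i)]=\fstar(x_t,i)$.

\section{The reduction and its guarantee}
\label{sec:reduction}

This section recalls the oracle model and the algorithm, states the theorem, and explains the idea of the proof. The complete proof is in Appendix~\ref{app:proofs}.

\subsection{Online regression oracles}

In round $t$, the oracle uses $x_t$ and the examples $((x_s,a_s),\ell_s(a_s))_{s<t}$ to produce a prediction $\yh_{t,i}\in[0,1]$ for each action $i$. As in \citet{FR20}, we require one of two guarantees, for a known number $\RegSq\ge0$.

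\begin{asstwoa}
On every run,
\[
\sum_{t=1}^T\big(\yh_{t,a_t}-\ell_t(a_t)\big)^2-\inf_{f\in\mathcal{F}}\sum_{t=1}^T\big(f(x_t,a_t)-\ell_t(a_t)\big)^2\le\RegSq.
\]
\end{asstwoa}

\begin{asstwob}
On every run, $\sum_{t=1}^T\big(\yh_{t,a_t}-\fstar(x_t,a_t)\big)^2\le\RegSq$.
\end{asstwob}

The second guarantee is the first one scored against noiseless labels. For the analysis only, set $y_t:=\ell_t(a_t)$ under Assumption 2a and $y_t:=\fstar(x_t,a_t)$ under Assumption 2b. Either way, $y_t$ lies in $[0,1]$ and has mean $\fstar(x_t,a_t)$ given the past, $x_t$ and $a_t$. Since $\fstar\in\mathcal{F}$, either assumption gives
\begin{equation}
\label{eq:oracle}
\sum_{t=1}^T D_t\le\RegSq,\qquad D_t:=(\yh_{t,a_t}-y_t)^2-(\fstar(x_t,a_t)-y_t)^2.
\end{equation}
We will not need to distinguish the two again.

\subsection{The algorithm}

\SCB{} has parameters $\gamma>0$ and $\mu$. In round $t$ it does the following.
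\begin{enumerate}
\item Obtain the predictions $\yh_{t,1},\dots,\yh_{t,K}$ and let $b_t\in\arg\min_i\yh_{t,i}$.
\item Give each $i\ne b_t$ probability $p_{t,i}=1/\big(\mu+\gamma(\yh_{t,i}-\yh_{t,b_t})\big)$, and give $b_t$ the remaining mass.
\item Play $a_t\sim p_t$ and pass $((x_t,a_t),\ell_t(a_t))$ to the oracle.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Let Assumption 1 and one of Assumptions 2a and 2b hold, and fix $\delta\in(0,1)$. For $\mu=K$ and any $\gamma>0$, with probability at least $1-\delta$, \SCB{} satisfies
\begin{equation}
\label{eq:general}
\Reg\le\frac{\gamma}{2}\RegSq+\frac{2KT}{\gamma}+4\gamma\log(1/\delta).
\end{equation}
For $\gamma=\sqrt{KT/(\RegSq+\log(2/\delta))}$, this implies
\begin{equation}
\label{eq:tuned}
\Reg\le\tfrac52\sqrt{KT\cdot\RegSq}+6\sqrt{KT\log(2/\delta)}.
\end{equation}
\end{theorem}

The statement compares with the original as follows.
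\begin{itemize}
\item The algorithm, tuning, assumptions and notion of regret are those of \citet{FR20}. Their theorem is \eqref{eq:tuned} with constants $4$ and $8$ in place of $5/2$ and $6$.
\item Before tuning, their proof gives \eqref{eq:general} with $\log(2/\delta)$ in place of $\log(1/\delta)$, and with an extra term $\sqrt{2T\log(2/\delta)}$. These are the costs of the union bound and of Azuma--Hoeffding.
\end{itemize}

\subsection{Exponential moment perspective}

Let $V_t=\E_t(\fstar(x_t,a_t)-\yh_{t,a_t})^2$ be the oracle's conditional mean squared error. It appears in neither the hypothesis nor the conclusion of Theorem~\ref{thm:main}, so we try to eliminate it before summing over rounds. Consider
\begin{equation}
\label{eq:X}
X_t:=\frac{r_t}{4\gamma}-\frac{D_t}{8}.
\end{equation}
The weight on $D_t$ is twice what a bound in expectation would need. The surplus gives $X_t$ a negative drift that pays for its fluctuations. We will show that
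\[
\E_t X_t\le\frac{K-1}{2\gamma^2}-\frac{V_t}{16}
\qquad\text{and}\qquad
\E_t X_t^2\le\frac{1}{8\gamma^2}+\frac{V_t}{16}.
\]
The bound $e^x\le1+x+x^2$ involves only the sum of these two moments, from which $V_t$ cancels. Thus $\E_te^{X_t}$ is bounded by a constant close to one, however poor the predictions are. The oracle's guarantee enters only at the end, through the pathwise inequality \eqref{eq:oracle}.

\section{Discussion}

We have derived the high-probability guarantee for \SCB{} from one inequality about a single round. Two further consequences can be read off the proof when $\gamma\ge1$.

\paragraph{Other sampling rules.}
The form of $p_t$ is used only to prove \eqref{eq:mean} below. For any rule that guarantees $\E_tr_t\le c+\gamma V_t/4$ with a constant $c$, the remaining lines give
\[
\Reg\le\Big(c+\frac1{2\gamma}\Big)T+\frac\gamma2\RegSq+4\gamma\log(1/\delta)
\]
with probability at least $1-\delta$.

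\paragraph{Uniformity in time.}
Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$. Using it in place of Markov's inequality shows that, with probability at least $1-\delta$,
\[
\sum_{t\le n}r_t\le\frac\gamma2\sum_{t\le n}D_t+\frac{2Kn}{\gamma}+4\gamma\log(1/\delta)\qquad\text{for all }n\le T.
\]

\appendix

\section{Basic technical facts}

Besides Markov's inequality and AM--GM, we use two facts.
\begin{itemize}
\item If $|x|\le1$, then $e^x\le1+x+x^2$. Indeed, $e^x-1-x\le x^2\sum_{k\ge2}1/k!\le x^2$.
\item A random variable $y\in[0,1]$ with mean $m$ has variance $\E y^2-m^2\le m-m^2\le1/4$.
\end{itemize}

\section{Proofs from Section~\ref{sec:reduction}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem rests on the following bound for the variable $X_t$ of \eqref{eq:X}, which we prove immediately afterwards.

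\begin{lemma}
\label{lem:moment}
If $\mu=K$ and $\gamma\ge1$, then $\E_te^{X_t}\le e^{K/(2\gamma^2)}$ in every round.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\gamma<1$, then \eqref{eq:general} holds because $\Reg\le T$. Otherwise, Lemma~\ref{lem:moment} and the tower rule give $\E\exp(\sum_tX_t)\le\exp(KT/(2\gamma^2))$. By Markov's inequality, with probability at least $1-\delta$,
\[
\frac{\Reg}{4\gamma}-\frac18\sum_{t=1}^TD_t=\sum_{t=1}^TX_t\le\frac{KT}{2\gamma^2}+\log(1/\delta).
\]
Multiplying by $4\gamma$ and using \eqref{eq:oracle} proves \eqref{eq:general}.

Now write $R=\RegSq$ and $L=\log(2/\delta)$. The choice $\gamma=\sqrt{KT/(R+L)}$ satisfies $\gamma R\le\sqrt{KTR}$, $\gamma L\le\sqrt{KTL}$ and $KT/\gamma\le\sqrt{KTR}+\sqrt{KTL}$. Substituting these into \eqref{eq:general} gives \eqref{eq:tuned}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
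Fix the round and drop the index $t$, so that $\E$ means $\E_t$ and $a\sim p$ is the action played. Put
\[
f_i=\fstar(x,i),\qquad \astar=\pi^\star(x),\qquad u_i=\yh_i-\yh_b\ge0,\qquad \eps=f_a-\yh_a,\qquad V=\E\eps^2.
\]

\emph{The regret.}
For $i\ne b$ we have $p_i=1/(K+\gamma u_i)\le1/K$, so $p_b\ge1/K$. Since $u_b=0$, it follows that
\[
\E u_a\le\frac{K-1}{\gamma}\qquad\text{and}\qquad \frac1{p_i}\le K+\gamma u_i\quad\text{for all }i.
\]
Let $w=\mathbf{1}\{a=\astar\}/p_{\astar}$. Then $\E[w\eps]=f_{\astar}-\yh_{\astar}$ and $\E(1-w)^2=1/p_{\astar}-1\le K-1+\gamma u_{\astar}$. By realizability and the AM--GM inequality $(1-w)\eps\le(1-w)^2/\gamma+\gamma\eps^2/4$,
\begin{equation}
\label{eq:mean}
\E r=\E f_a-f_{\astar}=\E u_a-u_{\astar}+\E[(1-w)\eps]\le\frac{2(K-1)}{\gamma}+\frac{\gamma V}{4}.
\end{equation}

\emph{The excess square loss.}
With $\xi=y-f_a$, we have $D=(\eps+\xi)^2-\xi^2=\eps^2+2\eps\xi$. Given $a$, the error $\eps\in[-1,1]$ is fixed, while $\xi$ has mean zero and variance at most $1/4$. Hence
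\begin{equation}
\label{eq:D}
\E D=V\qquad\text{and}\qquad \E D^2=\E\eps^4+4\,\E[\eps^2\xi^2]\le2V.
\end{equation}

\emph{The cancellation.}
Recall that $X=r/(4\gamma)-D/8$, where $|r|\le1$ and $|D|\le1$. By \eqref{eq:mean}, \eqref{eq:D} and $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$,
\[
\E X\le\frac{K-1}{2\gamma^2}-\frac{V}{16},
\qquad
\E X^2\le\frac{\E r^2}{8\gamma^2}+\frac{\E D^2}{32}\le\frac1{8\gamma^2}+\frac{V}{16}.
\]
Since $\gamma\ge1$, we have $|X|\le1$, and therefore
\[
\E e^X\le1+\E X+\E X^2\le1+\frac{K}{2\gamma^2}\le e^{K/(2\gamma^2)}.\qedhere
\]
\end{proof}

\end{document}
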